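# Matching Local Hypergraphs With Bounded Distortion: A Bicriteria Approximation Threshold at Dimension Two Under Randomized ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative solvers for hypergraph matching reach stationary points but give no bound on the gap to the global optimum. This paper determines, up to lower-order factors in the exponent, what such a bound costs in non-rigid matching. The input is two metric spaces of bounded dimension with at most $n$ points each. Affinities are nonnegative, of any fixed order, and supported on a local hypergraph, such as a triangulation without thin triangles. The benchmark is the best partial matching that changes no distance by more than a fixed factor $L$. The algorithm may use the factor $(1+\delta)L$. If the source space has Assouad dimension $\alpha>1$, a randomized algorithm attains a fraction $(1-\varepsilon)n^{-1/t}$ of the benchmark in time $\mathrm{poly}\cdot\exp(O(t^{\alpha-1}))$, for any $t\ge1$. This gives a polynomial-time approximation scheme in dimension two, including curved surfaces. Under the randomized exponential time hypothesis, two is the exact threshold. For every real $\alpha>2$ and every $L>1$, any constant fraction needs time $\exp((\log n)^{\alpha-1-o(1)})$, even with unit affinities and any constant relaxation of $L$. In $\mathbb R^3$, polynomial time achieves the ratio $\exp((\log n)^{1/2})$, and under the same hypothesis the exponent $1/2$ is optimal.**

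***Index Terms*—Approximation algorithms, global optimality, hypergraph matching, non-rigid registration.**

## I. Introduction

Matching two deformed point sets is commonly posed as maximizing a sum of affinities between corresponding points, edges and triangles. Yan, Li, Li and Cao [1] give a solver for this problem that works entirely with discrete assignments, and they study its convergence. They point out that neither their method nor its competitors have an error bound with respect to the global optimum, and they leave global optimality as an open question.

We ask which global guarantees any efficient solver can have on geometric instances. The answer is governed by the dimension of the data. The order of the affinities affects only constants in the exponents.

### A. Motivation for a Distortion Bound

The real instances in [1] have two properties that a general affinity tensor lacks. Hyperedges join neighboring points, since they come from a Delaunay triangulation. Also, the desired correspondence is induced by a moderate deformation.

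We therefore take as the benchmark the best partial matching that stretches or shrinks no distance by more than a factor $L$. No parametric family of deformations is assumed, and both sets may contain any number of outliers. In particular, the benchmark is at least the score of the ground truth whenever the latter obeys the bound.

### B. Outline of the Method

A distortion bound couples every pair of points, even when the hypergraph is sparse. Our algorithm cuts the source space recursively and discards some points near the cuts. Across the resulting gaps, a coarse description of a partial matching is enough to control distortion.

Behind a gap of relative width $1/t$, this description takes $O(t^{\alpha-1}+\log n)$ bits in dimension $\alpha$. Each point risks deletion at $O(\log n)$ scales, so keeping most points calls for $t\approx\log n$. The number of descriptions is then polynomial when $\alpha\le2$.

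The lower bound shows that this balance belongs to the problem itself. It places a hard constraint system of size $t^{\alpha-1}$ at every scale, so that a faster solver loses about a $1/t$ fraction each time.

### C. Contribution

1) For nonnegative affinities of fixed order on local hypergraphs, Theorem 1 trades running time against score in every dimension $\alpha>1$. It relaxes the distortion bound by a factor $1+\delta$. The spaces need not be Euclidean, and the points need not be evenly spaced.

2) Under the randomized exponential time hypothesis (ETH), Theorem 2 shows that the exponents of this tradeoff are optimal for every real $\alpha>2$. Table I gives the two ends of the tradeoff.

3) In the plane, removing either relaxation, in score or in distortion, makes the problem NP-hard (Proposition 1).

**TABLE I.** Guarantees under Assumption 1 with distortion $(1+\delta)L$, omitting polynomial factors. For $L>1$ and under randomized ETH, no exponent of $\log n$ below can be lowered.

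| Source dimension | Time for a fraction $1-\varepsilon$ | Ratio in polynomial time |
|---|---|---|
| $\alpha\le2$ (images, surfaces) | polynomial | $1+\varepsilon$ |
| $\alpha=3$ (volumes) | $\exp(O((\log n)^2))$ | $\exp((\log n)^{1/2})$ |
| any real $\alpha>2$ | $\exp(O((\log n)^{\alpha-1}))$ | $\exp((\log n)^{(\alpha-2)/(\alpha-1)})$ |

## II. Related Work

### A. Graph and Shape Matching

Tensor power iteration [2], integer projected fixed points [3], multilinear block ascent [4] and the solver of [1] are local methods. Lipman *et al.* [5] seek a largest set of correspondences that a map of bounded conformal distortion can align, and they prove convergence to a critical point. Probst *et al.* [6] maximize consensus under the prior that surface distances are preserved. These two formulations are the closest to ours.

Global optima can be computed in polynomial time when the source is a closed curve [7]. The scalable combinatorial solver for surfaces in [8] carries no such guarantee.

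### B. Low-Distortion Maps

Kenyon, Rabani and Sinclair [9] introduced the minimum-distortion bijection problem as a model of shape matching. They solved it on the line for small distortion. Papadimitriou and Safra [10] showed that in $\mathbb R^3$ it is NP-hard to approximate within a factor below 3. Both results require every point to be matched.

Embeddings with outliers are studied in [11], where the target is an ultrametric, a tree or a whole Euclidean space. The approximation scheme of [12] concerns a geometric graph distance that charges for the displacement of vertices.

### C. Techniques Used Here

Our algorithm follows the dissection method of Arora [13] and its metric versions [14], [15]. Drawing a radius from a restricted set of good radii appears in [15]. Charging deletions to the growth of balls comes from metric Ramsey theory [16]. Discarding small objects that are cut, while remembering large ones, appears in [17]. Our count of coarse maps is a tree version of the entropy bound for Lipschitz functions [18].

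The lower bound uses short probabilistically checkable proofs [19], embeddings of constraint systems in grids [20], [21], routing through random intermediate points [22], and the Cantor crossbar of [23].

### D. Open Issues

These tools leave two difficulties. In a general metric space, cuts from many scales can accumulate in one place. Even a factor $\log\log n$ in the description length would destroy polynomial running time. Lemma 1 prevents this accumulation.

On the hardness side, the bounds in [20], [21] and [23] concern exact or highly accurate solutions. Theorem 2 must survive the loss of almost all points and any constant increase in distortion.

## III. Main Method and Theory

### A. General Formulation

Let $P$ and $Q$ be finite metric spaces, and let $n=\max(|P|,|Q|)\ge3$. We write $|xy|$ for distance, $B(x,r)$ for a closed ball, and $\operatorname{sep}Y$ for the least distance between distinct points of $Y$.

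A *matching* is an injective map $f$ from a subset $\operatorname{dom}f$ of $P$ into $Q$. Let $E$ be a family of nonempty subsets of $P$, each of size at most $m$. Every $e\in E$ has a table $H_e$ that assigns an affinity to each map from $e$ to $Q$. The score is

$$S(f)=\sum_{e\in E,\ e\subseteq\operatorname{dom}f}H_e(f|_e).\tag{1}$$

This is the tensor objective of [1], with entries grouped by the source nodes they involve. With nonnegative affinities, extending a matching never lowers its score. *Unit affinities* means $S(f)=|\operatorname{dom}f|$.

A matching has *distortion at most $L$* if

$$|xy|/L\le|f(x)f(y)|\le L|xy|\qquad\text{for all }x,y\in\operatorname{dom}f.\tag{2}$$

Let $\mathrm{OPT}_L$ be the largest score of such a matching.

*Definition 1:* A space has (Assouad) *dimension at most $\alpha$, with constant $A\ge1$*, if every subset $Y$ with at least two points satisfies $|Y|\le A(\operatorname{diam}Y/\operatorname{sep}Y)^\alpha$.

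For $r\le R$, a ball of radius $R$ then holds $O((R/r)^\alpha)$ points at mutual distance at least $r$. It is also covered by that many balls of radius $r$. Subsets of $\mathbb R^d$ have dimension at most $d$. Subsets of a fixed compact smooth surface have dimension at most two, under geodesic or Euclidean distance.

*Definition 2:* $E$ is *$\kappa$-local* if, for every $r>0$, each ball of radius $r$ contains at most $\kappa$ points that lie in hyperedges of diameter at least $r$.

Unary terms never affect locality. Two other examples are as follows.

- Take planar triangles with disjoint interiors and all angles at least a fixed $\varphi>0$, together with their edges. A triangle of diameter at least $r$ covers area $\Omega(r^2)$ within distance $r$ of each of its vertices. Hence $\kappa=O(1)$.
- In a space of bounded dimension, take tuples of mutual $k$-nearest neighbors. If $x$ lies in such a tuple of diameter at least $r$, then $|B(x,r/3)|\le k$. Hence $\kappa=O(k)$.

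*Assumption 1:* $P$ has dimension at most $\alpha$, where $\alpha>1$, and $Q$ has bounded dimension. The hypergraph is $\kappa$-local, and all affinities are nonnegative. Both dimensions, their constants, $m$ and $\kappa$ are fixed.

Hidden constants may depend on these parameters and on $L,\delta,\varepsilon$. We write poly for a polynomial in $n$ and in the largest value of $|\log r|$ over nonzero distances $r$. The algorithm is described with exact arithmetic and uniform random reals.

### B. Main Theorems

*Theorem 1:* Suppose Assumption 1 holds, and fix $L\ge1$ and $\delta,\varepsilon\in(0,1)$. There is a randomized algorithm that, given $t\ge1$, runs in time $\mathrm{poly}\cdot\exp(O(t^{\alpha-1}))$ and returns a matching $f$ of distortion at most $(1+\delta)L$. With probability at least $2/3$,

$$S(f)\ge(1-\varepsilon)\,n^{-1/t}\,\mathrm{OPT}_L.$$

Taking $t$ to be a large constant times $(\log n)^\beta$, with $\varepsilon$ small, gives the following.

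*Corollary 1:* In the setting of Theorem 1, fix $K>0$ and $\beta\in(0,1]$. A fraction $\exp(-K(\log n)^{1-\beta})$ of $\mathrm{OPT}_L$ is attainable in time $\mathrm{poly}\cdot\exp(O((\log n)^{\beta(\alpha-1)}))$. For $\alpha\le2$, every fixed fraction below one is attainable in polynomial time.

Randomized ETH states that, for some $c>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $v$ clauses in time $O(2^{cv})$. By sparsification [24], this is equivalent to the version that counts variables.

*Theorem 2:* Assume randomized ETH. Fix real numbers $\alpha>2$, $\beta\in(1/(\alpha-1),1]$, $K>0$ and $1<L\le L'$. There are constants $A$ and $C$ such that no algorithm running in time

$$\exp\!\Big((\log n)^{\beta(\alpha-1)}\big/(\log\log n)^{C}\Big)$$

finds, with probability at least $2/3$, a matching of distortion at most $L'$ and score at least $\exp(-K(\log n)^{1-\beta})\,\mathrm{OPT}_L$.

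This holds for unit affinities and sets $P,Q\subset\mathbb R^{\lceil\alpha\rceil}$ whose coordinates have $(\log n)^{O(1)}$ bits, where $P$ has dimension at most $\alpha$ with constant $A$.

The case $\beta=1$ gives the lower bounds for the middle column of Table I. The time bound is superpolynomial for every permitted $\beta$, so letting $\beta$ approach $1/(\alpha-1)$ gives those for the last column.

Theorem 2 is proved in the Appendix. The next two subsections prove Theorem 1.

### C. Proposed Decomposition

*1) Nets and Constants:* Put $N_i=P$ for all integers $i$ with $2^i\le\operatorname{sep}P$. For larger $i$, let $N_i$ be a maximal subset of $N_{i-1}$ with mutual distances at least $2^i$. Give each point of $N_{i-1}$ a nearest point of $N_i$ as its parent, at distance less than $2^i$. The ancestor $a_i(x)\in N_i$ of $x$ then satisfies

$$|x\,a_i(x)|<2^{i+1}.\tag{3}$$

Build the same structure on $Q$, with the same notation for ancestors. A *node* is a pair $(i,c)$ with $c\in N_i\subseteq P$, and it is located at $c$.

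In this proof $L'=(1+\delta)L$. Choose $W>10$ so large that $\omega=8/(W-2)$ satisfies

$$L(1+\omega)+\omega\le L',\qquad(1-\omega)/L-\omega\ge1/L'.\tag{4}$$

Put $V=2W+6$ and $A_0=10^\alpha A$, where $A$ is the constant of $P$. A ball of radius $5s$ in $P$ holds at most $A_0$ points at mutual distance at least $s$, and it is covered by $A_0$ balls of radius $s$.

Fix a power of two $b\ge16A_0(V+3)$, and put $\eta=\varepsilon/(16A_0)$. For now assume $t\ge64mA_0$.

*2) Spheres:* Level $\ell$ has scale $s_\ell=b^\ell$. The levels run from a top one with $s_\ell\ge\operatorname{diam}P$ down to a bottom one with $6s_\ell<\operatorname{sep}P$.

At scale $s$, every center $z\in N_{\log_2s}$ receives a radius $\rho\in[2s,3s]$. The *sphere* $(z,\rho)$ *splits* a set that has points both inside and outside $B(z,\rho)$. It *marks* a node $(i,c)$ if

$$\frac{s}{Vt}\le2^i\le s\qquad\text{and}\qquad\big||zc|-\rho\big|\le V2^i.\tag{5}$$

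For each $i$ in this range, $O((s/2^i)^\alpha)$ nodes can be marked from $z$. A uniform radius marks each of them with probability at most $2V2^i/s$. Since $\alpha>1$, summing over $i$ bounds the expected number of marked nodes by some $T=\Theta(t^{\alpha-1})$.

Let $M_\ell$ be the set of nodes with $2^i\le s_\ell/b$ that are marked at some level $\ge\ell$. This set is empty above the top level.

Radii are chosen from the top down. At level $\ell$, write $s=s_\ell$. Call $x\in P$ *crowded* if $B(x,s/b)$ contains more than $4A_0T$ nodes of $M_{\ell+1}$. A radius $\rho\in[2s,3s]$ is *admissible* for $z$ if

- the sphere $(z,\rho)$ marks at most $4T$ nodes, and
- $\big||zx|-\rho\big|>(V+1)s/b$ for every crowded $x$.

Each center draws its radius uniformly from the admissible ones. These form a union of polynomially many intervals.

*Lemma 1:* At every level $\ell$, with $s=s_\ell$:

(a) the admissible radii of each center have total length at least $s/2$;

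(b) each ball of radius $s/b$ contains at most $8A_0T$ nodes of $M_\ell$.

*Proof:* We use downward induction. By (b) at level $\ell+1$, the ball $B(z,5s)$ contains at most $8A_0^2T$ nodes of $M_{\ell+1}$.

Only crowded points in $B(z,4s)$ can forbid a radius. Take a maximal family of them with mutual distances above $2s/b$. Their balls of radius $s/b$ are disjoint and lie in $B(z,5s)$, so the family has at most $2A_0$ members. Every crowded point of $B(z,4s)$ is within $2s/b$ of a member. The second condition therefore excludes length at most $4A_0(V+3)s/b\le s/4$. By Markov's inequality, the first excludes at most $s/4$. This proves (a).

For (b), consider $B(x,s/b)$. A sphere $(z,\rho)$ of level $\ell$ that marks a node of $M_\ell$ in this ball has $\big||zx|-\rho\big|\le(V+1)s/b$.

If $x$ is crowded, no such sphere is admissible. All nodes in question then belong to $M_{\ell+1}$, and the induction hypothesis applies.

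Otherwise, at most $4A_0T$ of the nodes were marked at higher levels. The relevant new spheres have centers in $B(x,4s)$, so there are at most $A_0$ of them. Together they mark at most $4A_0T$ nodes. ∎

Let $r\le s_\ell$. A sphere of level $\ell$ splits $B(x,r)$ only if its center $z$ lies in $B(x,4s_\ell)$ and its radius is within $r$ of $|zx|$. Lemma 1(a) gives

$$\Pr[\text{level }\ell\text{ splits }B(x,r)\mid\text{all higher levels}]\le4A_0r/s_\ell.\tag{6}$$

*3) Pruning:* Call $i$ a *growth index* of $x$ if $|B(x,2^{i+1})|\ge2|B(x,2^{i-2})|$. Each residue class modulo 3 contains at most $\log_2n$ growth indices of $x$.

Delete $x$ if, for one of its growth indices $i$, the ball $B(x,2^i)$ is split at a level with $2^i\le2s_\ell/t$. Let $P'$ be the set of remaining points. *Retain* a hyperedge $e$ if $e\subseteq P'$ and $e$ is not split at any level with $\operatorname{diam}e\le\eta s_\ell$.

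*Lemma 2:*

(a) If a sphere of scale $s$ splits a pair $x,y\in P'$, then $|xy|>s/t$.

(b) Each hyperedge is retained with probability at least $(1-\varepsilon)n^{-C_1/t}$, where $C_1=96mA_0/\ln2$.

*Proof:* (a) Choose $i$ with $2^{i-1}<|xy|\le2^i$. The balls of radius $2^{i-2}$ about $x$ and $y$ are disjoint. By symmetry, assume that the first has no more points than the second. Both lie in $B(x,2^{i+1})$, so $i$ is a growth index of $x$. The sphere splits $B(x,2^i)$. If $|xy|\le s/t$, then $2^i\le2s/t$, and $x$ would have been deleted.

(b) Condition on the levels above $\ell$. By (6), level $\ell$ causes the loss of $e$ with probability at most

$$p_\ell=\frac{4A_0}{s_\ell}\Big(\sum_{x\in e}\sum_i2^i+\operatorname{diam}e\cdot\mathbf 1[\operatorname{diam}e\le\eta s_\ell]\Big).$$

Here $i$ runs over the growth indices of $x$ with $2^i\le2s_\ell/t$. The numbers $p_\ell$ are deterministic. Summing geometric series gives

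$$p_\ell\le4A_0\Big(\frac{4m}{t}+\eta\Big)\le\frac12,\qquad\sum_\ell p_\ell\le4A_0\Big(\frac{12m\log_2n}{t}+2\eta\Big).$$

So $e$ is retained with probability at least

$$\prod_\ell(1-p_\ell)\ge\exp\Big(-2\sum_\ell p_\ell\Big)\ge e^{-\varepsilon}n^{-C_1/t}.\qquad∎$$

### D. Dynamic Program

A *cell* of level $\ell$ is a maximal nonempty subset of $P'$ that no sphere of level $\ge\ell$ splits. By (3), the balls of one level cover $P$, so such a cell has diameter at most $6s_\ell$.

We may assume $P'\ne\emptyset$. The cells then form a tree with root $P'$ and singleton leaves. Only $O(b^\alpha)=O(1)$ spheres of the next level can split a cell, so each cell has $O(1)$ children.

The *boundary* of a cell $U$ consists of its points that lie in retained hyperedges not contained in $U$. If $U$ has level $\ell$, these hyperedges have diameter above $\eta s_\ell$. Cover $U$ by $O(1)$ balls of radius $\eta s_\ell$. Locality then shows that the boundary has $O(1)$ points.

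For $x\in U\ne P'$, let $i_U(x)$ be the largest $i$ such that

$$\operatorname{dist}(a_i(x),P'\setminus U)\ge W2^i.\tag{7}$$

Condition (7) holds for small $i$ and fails for large $i$. If it holds at $i$, it also holds at $i-1$. By (3), for $i=i_U(x)$,

$$(W-2)2^i\le\operatorname{dist}(x,P'\setminus U)<(2W+4)2^i.\tag{8}$$

The *signature* of a matching $f$ with domain in $U$ has two parts:

- the set of triples $(i,a_i(x),a_i(f(x)))$ with $x\in\operatorname{dom}f$ and $i=i_U(x)$;
- the restriction of $f$ to the boundary, including which boundary points are unmatched.

For $U=P'$ the signature is empty. Let $S_U(f)$ be the part of (1) that comes from retained hyperedges inside $U$.

**Algorithm 1** Matching by signatures
```
1: Draw the spheres, prune, and form the tree of cells.
2: for each cell U, from the leaves to the root, do
3:    if U is a leaf, list all matchings with domain in U;
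4:    else list all unions of one stored matching per child.
5:    Discard the maps that violate the distortion bound L'.
6:    For each signature, store one map of largest score S_U.
7: end for
8: return the matching stored at the root.
```

*Lemma 3:* In each cell, the matchings of distortion at most $L'$ have at most $n^{O(1)}\exp(O(t^{\alpha-1}))$ different signatures.

*Proof:* The boundary part has $n^{O(1)}$ possibilities. For the triples, let $U\ne P'$ have level $\ell$, and let $2^{i_0}=s_\ell$. Define

$$I(x)=\{i:\min(i_U(x),i_0)\le i\le i_0\},\qquad\mathcal T=\{(i,a_i(x)):x\in U,\ i\in I(x)\}.$$

All nodes of $\mathcal T$ lie in one ball of radius $8s_\ell$. Only $O(1)$ of them have $2^i>s_\ell/b$.

Take any other node $(i,a_i(x))$ of $\mathcal T$, with $i\in I(x)$. Then $i_U(x)\le i$, so (8) gives $y\in P'\setminus U$ with $|xy|<(2W+4)2^i$. Some sphere $(z,\rho)$ of scale $s\ge s_\ell$ splits $\{x,y\}$. By Lemma 2(a) and (3),

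$$s/t<|xy|<V2^i,\qquad\big||z\,a_i(x)|-\rho\big|\le|xy|+2^{i+1}\le V2^i.$$

This sphere marks the node, which therefore belongs to $M_\ell$. Cover the ball of radius $8s_\ell$ by $O(1)$ balls of radius $s_\ell/b$. Lemma 1(b) then gives $|\mathcal T|=O(T)$.

For a matching $f$ and a node $(i,c)\in\mathcal T$, put

$$Y(i,c)=\{a_i(f(x)):x\in\operatorname{dom}f,\ i\in I(x),\ a_i(x)=c\}.$$

These sets determine the triples. Indeed, take the nodes of $\mathcal T$ that satisfy (7), pair each with the elements of its set, and pass to ancestors for as long as (7) holds.

The set $Y(i,c)$ has mutual distances at least $2^i$ and diameter at most $4(L'+1)2^i$. Since $Q$ has bounded dimension, it has $O(1)$ elements. There are thus $n^{O(1)}$ choices in total for the $O(1)$ nodes with $i=i_0$.

For $i<i_0$, let $c'$ be the parent of $c$. Every element of $Y(i,c)$ is a child of an element of $Y(i+1,c')$, and a net point has $O(1)$ children. So each further node has $O(1)$ choices. The total is $n^{O(1)}\exp(O(|\mathcal T|))$. ∎

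*Lemma 4:* Let $f^*$ have distortion at most $L$. At every cell $U$, Algorithm 1 stores a matching with the signature of $f^*|_U$ and with score at least $S_U(f^*|_U)$.

*Proof:* This is clear at the leaves. For another cell $U$, take the matchings supplied by induction at its children, and let $f$ be their union.

First consider distortion. Let $x,y\in\operatorname{dom}f$ lie in different children $U_1,U_2$. Some $x^*\in U_1\cap\operatorname{dom}f^*$ has the same triple under $f^*$ as $x$ has under $f$. By (3) and (8), both $|xx^*|$ and $|f(x)f^*(x^*)|$ are at most $\omega|xy|/2$. Choose $y^*\in U_2$ in the same way. Then

$$\big||x^*y^*|-|xy|\big|\le\omega|xy|,\qquad\big||f(x)f(y)|-|f^*(x^*)f^*(y^*)|\big|\le\omega|xy|.$$

By (2) and (4), the pair $x,y$ obeys the bound $L'$. Pairs within one child already do. In particular, $f$ is injective.

Next consider signatures. For a child $U_1$ and $x\in U_1$ we have $i_U(x)\ge i_{U_1}(x)$. Hence the triple of $x$ in $U_1$ determines its triple in $U$. Every boundary point of $U$ is also a boundary point of its child. So $f$ and $f^*|_U$ have exactly the same signature, and no error accumulates between levels.

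Finally, consider a retained hyperedge inside $U$ that is not inside one child. All its points are boundary points of children, so $f$ and $f^*$ give it the same affinity. Thus $S_U(f)\ge S_U(f^*|_U)$. Line 6 stores a matching with this signature whose score is at least that of $f$. ∎

*Proof of Theorem 1:* There are polynomially many cells, each with $O(1)$ children. Lemma 3 therefore gives the time bound for one run.

Let $f^*$ attain $\mathrm{OPT}_L$, and let $Z$ be its score on the retained hyperedges. By Lemma 4 and nonnegativity, the output scores at least $Z$. Lemma 2(b) gives $\mathbb EZ\ge p\,\mathrm{OPT}_L$, where $p=(1-\varepsilon)n^{-C_1/t}$. Since $Z\le\mathrm{OPT}_L$,

$$\Pr[Z\ge(1-\varepsilon)p\,\mathrm{OPT}_L]\ge\varepsilon p.$$

Now, given any $t\ge1$, run the algorithm with $C_1t$ in place of $t$ and $\varepsilon/2$ in place of $\varepsilon$. Each run succeeds with probability $\Omega(1/n)$. The best of $O(n)$ independent runs has the stated guarantee. ∎

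### E. The Planar Case

The following consequence covers the Delaunay hypergraphs used in [1].

*Corollary 2:* Let $P,Q\subset\mathbb R^2$. Let $E$ consist of the vertices, edges and triangles of a triangulation of $P$, with all $H_e$ taking values in $[0,1]$. Fix $L,\delta,\varepsilon$ as in Theorem 1 and an angle $\varphi>0$. Let $n_\varphi$ count the triangles with an angle below $\varphi$. In randomized polynomial time one can find a matching of distortion at most $(1+\delta)L$ and score at least $(1-\varepsilon)\mathrm{OPT}_L-4n_\varphi$.

*Proof:* Remove these triangles and their edges from $E$. This lowers $\mathrm{OPT}_L$ by at most $4n_\varphi$ and leaves a local hypergraph. Apply Corollary 1. ∎

Both relaxations are needed.

*Proposition 1:* Fix a rational $L>1$ and any $L'\ge L$. For $P,Q\subset\mathbb R^2$:

(a) with unit affinities, it is NP-hard to distinguish $\mathrm{OPT}_L=|P|$ from $\mathrm{OPT}_{L'}<|P|$;

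(b) with unary affinities in $\{0,1\}$, it is NP-hard to approximate $\mathrm{OPT}_L$ within some constant factor above one.

*Proof:* Part (a) is Lemma 7 of the Appendix with $\alpha=2$.

For (b), take a Max-Cut instance with vertices $1,\dots,v$ and $w$ edges. If the $j$th edge is $uu'$, put the points $(j,u)$, $(j,u')$, $(w+j,u)$ and $(w+j,u')$ in $P$. Give each point $(x,y)$ a single target of affinity one, namely

$$\big(Lx+\xi\,\mathbf 1[x>w],\ (1/L-\xi)y\big).$$

At $\xi=0$, pairs in different rows and columns satisfy (2) with an inverse polynomial margin. Choose an inverse polynomial $\xi>0$ for which they still do. Two points then violate (2) exactly when they share a column, or when they share a row and only one of them has $x>w$.

Read column $j$ as the clause $u\vee u'$, and column $w+j$ as $\neg u\vee\neg u'$. A set without violations picks at most one literal per clause and never picks opposite literals. Hence $\mathrm{OPT}_L$ equals $w$ plus the size of a maximum cut. That size is at least $w/2$, so the claim follows from the hardness of approximating Max-Cut [25]. ∎

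## IV. Discussion

*1) Unknown Scale:* Distortion is often defined as the product of the largest expansion and the largest contraction [9]. If this product is at most $L^2$, then (2) holds once $Q$ is rescaled to make the largest expansion equal to $L$. There are at most $n^4$ candidate factors. Trying them all extends Theorem 1 to this scale-invariant definition.

*2) Limitations:* The results are theoretical. The exponent of the polynomial is large and depends on the fixed parameters, and we make no claim of practical speed. We do not obtain an error bound for the iteration of [1] itself, or relative to matchings of unbounded distortion. For triangulations with many thin triangles we prove only the additive bound of Corollary 2.

## V. Conclusion

For nonnegative affinities on local hypergraphs, with a slightly relaxed distortion bound, non-rigid matching has a randomized polynomial-time approximation scheme up to dimension two. Under randomized ETH it has none in any larger dimension, integer or not. There, the time needed for a constant fraction of the optimum is determined up to a power of $\log\log n$ in the exponent. It remains open to close this gap and to remove the additive term for arbitrary Delaunay triangulations.

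## Appendix

We prove Theorem 2. Lemma 5 places a constraint system in a grid, and Lemma 6 controls dimension. Lemma 7 turns the grid into a matching instance with a small gap. Lemma 8 amplifies the gap by repeating the instance at many scales.

The starting point is the following form of Dinur's theorem, which includes her degree reduction. The condition $M\ge v$ is obtained by taking disjoint copies.

*Fact [19]:* There are constants $\gamma>0$ and $\Delta$, a fixed alphabet, and a polynomial-time reduction with these properties. A 3-CNF formula $\Phi$ with $v$ clauses is mapped to a graph with $M$ vertices, where $v\le M\le v(\log v)^{O(1)}$. The graph has degree at most $\Delta$ and a binary constraint on each edge. If $\Phi$ is satisfiable, some assignment satisfies all constraints. Otherwise every assignment violates at least $\gamma M$ of them.

Fix $\alpha\ge2$ and $1<L\le L'$. Put $d=\lceil\alpha\rceil$ and $t=M^{1/(\alpha-1)}$.

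*Lemma 5:* In polynomial time one can build a system of binary constraints on the edges of the grid $\{1,\dots,g\}^d$, over a fixed alphabet $\{1,\dots,k\}$. Here $g=\Theta(M^{1/(d-1)})$ is a power of two. The system is satisfiable if $\Phi$ is. Otherwise every labeling violates $\Omega(M)$ edges.

*Proof:* Let $q=\lceil M^{1/(d-1)}\rceil$, and let $g$ be the least power of two that is at least $4d\Delta q$. Place the $M$ vertices at distinct points of $\{1\}\times\{1,\dots,q\}^{d-1}$.

Process the constraints in turn. For a constraint between $u$ and $u'$, choose a grid point $w$. Walk to $w$ from both $u$ and $u'$, correcting coordinates $1,\dots,d$ in order. The two walks form a *wire*. In direction $j\ge2$, the walk from $u$ reserves the line

$$(w_1,\dots,w_{j-1},*,u_{j+1},\dots,u_d).$$

At most $\Delta q^{j-1}$ earlier walks start at vertices with the same last $d-j$ coordinates as $u$. For uniform $w$, this line is therefore already reserved with probability at most $\Delta(q/g)^{j-1}\le1/(4d)$. Some $w$ avoids all $2(d-1)$ such events, and we find it by enumeration.

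Each line in a direction $j\ge2$ now serves at most one wire. Each line in direction 1 serves at most $\Delta$. So a grid point lies on at most $\Delta+d$ wires.

A valid label of a grid point lists, for each wire through it, a pair of values satisfying that wire's constraint. At an original vertex it also gives a value for the vertex, consistent with the wires that end there. A grid edge requires that both labels be valid and agree on every wire using the edge.

A satisfying assignment gives a labeling that violates no edge. Conversely, suppose a labeling violates $z$ edges. At most $2z(\Delta+d)$ wires meet an endpoint of a violated edge. The values at the original vertices satisfy the constraints of all other wires. If $\Phi$ is unsatisfiable, then $2z(\Delta+d)\ge\gamma M$. ∎

*Lemma 6:* Let $Y\subset\mathbb R^d$ have dimension at most $\alpha$ with constant $A_1$. Let $\zeta\le1/(4A_1)$ and $A\ge4^\alpha A_1$. Replace each $y\in Y$ by a cluster inside $B(y,\zeta\operatorname{sep}Y)$ that has dimension at most $\alpha$ with constant $A$. Then the union has dimension at most $\alpha$ with the same constant $A$.

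*Proof:* Put $\mu=\operatorname{sep}Y$. Take a subset $F$ of the union, with diameter $s$ and least distance $r$. If $F$ lies in one cluster, there is nothing to prove.

Otherwise, the centers of the clusters that it meets have diameter at most $2s$. If it has one point in each, those centers are at least $r/2$ apart. Then $|F|\le A_1(4s/r)^\alpha\le A(s/r)^\alpha$.

In the remaining case $r\le2\zeta\mu$, and

$$|F|\le A_1(2s/\mu)^\alpha\cdot A(2\zeta\mu/r)^\alpha\le A(s/r)^\alpha.\qquad∎$$

Choose a rational $\tau\in(0,1/4)$ so small that

$$\frac{1+2\tau}{1-\tau}\le L,\qquad\frac{1-2\tau}{1+\tau}\ge\frac1L.\tag{9}$$

*Lemma 7:* In polynomial time one can build sets $P_1,Q_1\subset\mathbb R^d$, of sizes between $M$ and $M^{O(1)}$, whose coordinates have $O(\log^2M)$ bits. The set $P_1$ has dimension at most $\alpha$ with a constant $A_1$ independent of $\Phi$. Moreover:

(a) If $\Phi$ is satisfiable, there is a map $f_1:P_1\to Q_1$ whose displacement $p\mapsto f_1(p)-p$ is $\tau$-Lipschitz. In particular, $f_1$ has distortion at most $L$.

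(b) Otherwise, every matching of distortion at most $2L'$ covers at most a fraction $1-c/(t\log M)$ of $P_1$, for a constant $c>0$.

*Proof:* Put $D=\lceil2L'\rceil+2$ and $R=\lceil2(2Dk+1)/\tau\rceil$.

*Step 1: a grid of dimension $\alpha$.* Put $\theta=(\alpha-1)/(d-1)\in(0,1]$. Let $c_1<\dots<c_g$ be the nonnegative integers whose binary expansions use only the positions $\lfloor j/\theta\rfloor$, for $0\le j<\log_2g$. Then $c_g<g^{1/\theta}=O(t)$.

Any $l$ consecutive binary positions include at most $\theta l+1$ permitted ones. Hence, for $r\le s$, the $c_i$ in an interval of length $s$ are covered by $O((s/r)^\theta)$ intervals of length $r$.

Place the grid point $(i_1,\dots,i_d)$ at $3R(c_{i_1},\dots,c_{i_d})$. Let $X$ be the set of integer points on the grid edges. The part of $X$ in a cube of side $s$ is covered by

$$O\big((s/r)^{1+\theta(d-1)}\big)=O\big((s/r)^\alpha\big)$$

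cubes of side $r$. So $X$ has dimension at most $\alpha$ with a fixed constant. Also $M\le|X|=O(g^{d-1}t)=O(Mt)$.

*Step 2: lists of displacements.* We give each $x\in X$ a list $\Lambda(x)$ of at most $k^2$ vectors, supported on the first two coordinates. A grid point has the list $\{D(a,0):1\le a\le k\}$.

Orient each grid edge, and let $z_0,z_1,\dots$ be its integer points. It has length at least $3R$. For each pair of labels $(a,a')$ that the edge allows, take the piecewise linear path with values

$$D(a,0),\quad D(a,a'),\quad D(a',a'),\quad D(a',0)$$

at times $0,R,2R,3R$, and constant afterwards. The list of an interior point $z_j$ consists of the values of these paths at time $j$.

A satisfying labeling selects a vector $u(x)\in\Lambda(x)$ for every $x$, and

$$\|u(x)-u(x')\|\le(2Dk/R)\,\|x-x'\|.\tag{10}$$

For $\|x-x'\|\ge R$, this holds because all displacements lie in $[0,Dk]^2$. Closer points lie on the same edge or on adjacent edges. They are joined by at most $2\|x-x'\|$ unit steps, and each step changes $u$ by at most $Dk/R$.

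Conversely, suppose vectors $u(x)\in\Lambda(x)$ are selected on a subset $X_0\subseteq X$. Suppose they differ by less than $D$ at consecutive points of any edge. Consider an edge contained in $X_0$, with $u(z_0)=D(a,0)$.

- On $z_0,\dots,z_R$, the first coordinate is a multiple of $D$, so it is constant. Hence $u(z_R)=D(a,a')$ for an allowed pair $(a,a')$.
- On $z_R,\dots,z_{2R}$, the second coordinate is constant for the same reason. Hence $u(z_{2R})=D(a',a')$.
- From $z_{2R}$ on, the first coordinate is constant. So the edge ends with the vector $D(a',0)$.

Thus the labels read off at the grid points satisfy every edge contained in $X_0$. A point lies on at most $2d$ edges. If $\Phi$ is unsatisfiable, Lemma 5 gives

$$|X\setminus X_0|=\Omega(M).\tag{11}$$

*Step 3: enforcing the lists by geometry.* Enumerate $X=\{x_1,x_2,\dots\}$, put $\xi=1/(2R|X|)$, and let $e_1$ be the first unit vector. For $u\in\Lambda(x_j)$ define

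$$y(x_j,u)=x_j+u+j\xi e_1.$$

Since $x_j+u\in R^{-1}\mathbb Z^d$, these points are at mutual distance at least $\xi$.

Let $\nu=\lceil\log_2|X|\rceil$. Give the points $x\in X$ distinct $\nu$-element sets $J_x\subseteq\{1,\dots,2\nu\}$. Let $\sigma$ be a sufficiently small rational constant times $\xi$, with $\sigma\le\xi/(100L')$. Define the *tag* $Z_x=\{0\}\cup\{\sigma^je_1:j\in J_x\}$, and put

$$P_1=\bigcup_{x\in X}(x+Z_x),\qquad Q_1=\bigcup_{x\in X}\ \bigcup_{u\in\Lambda(x)}\big(y(x,u)+Z_x\big).$$

The bounds on sizes and coordinates follow. Each tag lies on a line, so it has dimension at most $\alpha$ with constant 2. Lemma 6 gives the dimension bound for $P_1$.

For (a), put $f_1(x+z)=y(x,u(x))+z$ for $z\in Z_x$. The displacement is constant on each tag. By (10), it differs by at most $(2Dk+1)\|x-x'\|/R$ between the tags of $x$ and $x'$. These tags are at least $\|x-x'\|/2$ apart, so the displacement is $\tau$-Lipschitz.

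For (b), let $f$ have distortion at most $2L'$. Let $X_0$ be the set of $x$ whose whole tag is matched. The image of such a tag has diameter at most $2L'\sigma<\xi-\sigma$. It therefore lies in a single target tag $y(x',u)+Z_{x'}$.

Every distance within $Z_{x'}$ lies in $[\sigma^{j'}/2,\sigma^{j'}]$ for some $j'\in J_{x'}$. For $j\in J_x$, the distance $\sigma^j$ is mapped into $[\sigma^j/(2L'),2L'\sigma^j]$. These two intervals meet only if $j=j'$. Hence $J_x\subseteq J_{x'}$, which forces $x'=x$. This defines a vector $u(x)\in\Lambda(x)$ for each $x\in X_0$.

Now $f(x)-x-u(x)$ is a multiple of $e_1$ with coefficient in $[0,1)$. For consecutive points $x,x'\in X_0$ we obtain $\|u(x)-u(x')\|<2L'+2\le D$. By (11), $\Omega(M)$ points of $P_1$ are unmatched. Since $|P_1|=(\nu+1)|X|=O(Mt\log M)$, part (b) follows. ∎

*Lemma 8:* For each $h\ge1$ there are sets $P_h,Q_h\subset\mathbb R^d$ of sizes $|P_1|^h$ and $|Q_1|^h$, constructible in time polynomial in these sizes. Their coordinates have $O(h\log^2M)$ bits, and $P_h$ has dimension at most $\alpha$ with constant $4^\alpha A_1$. Moreover:

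(a) If $\Phi$ is satisfiable, all of $P_h$ can be matched with distortion at most $L$.

(b) Otherwise, every matching of distortion at most $L'$ covers at most a fraction $\exp(-ch/(t\log M))$ of $P_h$.

*Proof:* Let $\mu=\min(\operatorname{sep}P_1,\operatorname{sep}Q_1)$, and let $\Gamma$ be the largest norm of a point in $P_1\cup Q_1$. Put $\zeta=\min\{\tau/(100L'),1/(4A_1)\}$. Let $\lambda$ be the largest power of two not exceeding $\zeta\mu/(2\Gamma)$, and note that $\lambda\le1/2$. Using sums of sets, define for $h\ge2$

$$P_h=P_1+\lambda P_{h-1},\qquad Q_h=Q_1+\lambda Q_{h-1}.$$

Each cluster $p+\lambda P_{h-1}$ or $q+\lambda Q_{h-1}$ lies within distance $2\lambda\Gamma\le\zeta\mu$ of its center. The clusters are therefore disjoint, and Lemma 6 gives the dimension bound by induction. The coordinate bound holds because $\log(1/\lambda)=O(\log^2M)$.

For (a), put $f_h(p+\lambda z)=f_1(p)+\lambda f_{h-1}(z)$. Pairs in one cluster obey (2) by induction. Take two points in clusters with centers $p\ne p'$. Their difference is within $\tau\|p-p'\|$ of $p-p'$. The difference of their images is within $2\tau\|p-p'\|$ of $p-p'$. Now apply (9).

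For (b), let $f$ have distortion at most $L'$. Clusters have diameter at most $2\zeta\mu$, and distinct clusters are more than $2L'\zeta\mu$ apart. So two matched points share a cluster if and only if their images do.

Thus $f$ induces a matching from $P_1$ to $Q_1$, of distortion at most $L'(1+2\zeta)/(1-2\zeta)\le2L'$. By Lemma 7(b), at most a fraction $1-c/(t\log M)$ of the source clusters contain a matched point. Within each of them, $f$ rescales to a matching from $P_{h-1}$ to $Q_{h-1}$ of distortion at most $L'$. Induction bounds the covered fraction by $(1-c/(t\log M))^h$. ∎

*Proof of Theorem 2:* Use $P_h$ and $Q_h$ with unit affinities, where

$$h=\left\lceil C_2\,\frac{(t\log^2M)^{1/\beta}}{\log M}\right\rceil.$$

We have $\log n=\Theta(h\log M)$, with constants independent of $C_2$. For a large enough constant $C_2$, it follows that

$$\frac{ch}{t\log M}=\Omega\!\left(\frac{\log n}{t\log^2M}\right)>K(\log n)^{1-\beta}.$$

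By Lemma 8, a satisfiable $\Phi$ gives $\mathrm{OPT}_L=|P_h|$. An unsatisfiable $\Phi$ gives

$$\mathrm{OPT}_{L'}<\exp(-K(\log n)^{1-\beta})\,|P_h|.$$

Running an algorithm as in the theorem and checking its output therefore decides $\Phi$ with bounded error.

It remains to bound the time. Since $t^{\alpha-1}=M$,

$$(\log n)^{\beta(\alpha-1)}=O\big(M(\log M)^{2(\alpha-1)}\big)\le v(\log v)^{O(1)},\qquad\log\log n=\Theta(\log v).$$

As $\beta(\alpha-1)>1$, we have $\log n=o(v)$. The construction and the check thus take time $2^{o(v)}$. For a large enough constant $C$, the assumed algorithm also takes time $2^{o(v)}$. This contradicts randomized ETH. ∎
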